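# Tight Approximability of the Best Subset Bound for Submodular Function Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact solvers for the submodular knapsack problem (SKP) prune with a bound that depends on a freely chosen subset. The refined subset bound of Hao, Zhou, Xu and Fu tries only the subsets visited by the greedy algorithm. We determine how close any efficient algorithm can come to the bound of the best subset. The greedy subsets are within a factor $\mathrm e/(\mathrm e-1)\approx1.582$ for arbitrary weights. Every smaller constant is NP-hard to achieve, even on coverage instances that greedy solves optimally. If the inequalities of several subsets may be averaged, the threshold is unchanged in the value-oracle model, but for coverage functions it drops to exactly $1+\tau\approx1.478$, where $\tau^2\mathrm e^{1+\tau}=1$. The hardness survives branching: it is NP-hard to tell whether optimality has a proof with two leaves or needs exponentially many.

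## 1 Introduction

Let $f$ be a set function on a universe $\mathcal U$ of $n$ elements, and write $f(e|S)=f(S\cup\{e\})-f(S)$ for the *marginal gain* of $e$. The function is *monotone* if all gains are nonnegative, and *submodular* if they never increase as $S$ grows. Given such a function, weights $w_e>0$ and a budget $W$, the *submodular knapsack problem* (SKP) asks for a set of largest value among those of weight at most $W$.

The SKP includes budgeted coverage, facility location and influence maximization. It can be approximated within $1-1/\mathrm e$ [1], and no better unless P = NP [2]. Exact methods include integer programming [3], best-first search [4] and branch-and-bound [5]. Their efficiency depends on good upper bounds.

Every subset $X$ gives such a bound: add to $f(X)$ the optimum of a fractional knapsack whose profits are the gains $f(e|X)$. Hao et al. [5] note that trying all subsets is too expensive, and define their *refined subset bound* by trying the greedy ones. The same bound appears in Tang et al. [6]. Both papers compare it with the optimum of the SKP. We ask instead how much is lost by giving up the enumeration, and whether a better rule for choosing subsets could recover it.

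Related work averages the inequalities of several subsets. The best average equals the linear relaxation of the Nemhauser–Wolsey formulation [3]. Calinescu et al. [7] showed that evaluating its objective at a given point is NP-hard for coverage functions. Chakrabarty and Cote [8] showed that this evaluation takes exponentially many oracle queries, and constructed averages within $\mathrm e/(\mathrm e-1)$ of the optimum for unit weights. Balkanski et al. [9] and Zhang et al. [10] use additional queries to strengthen the bounds from a given list of subsets. We know of no earlier tight result on choosing the subsets.

Let $\alpha=\mathrm e/(\mathrm e-1)$, and let $\rho=1+\tau$, where $\tau\approx0.4777$ is the positive root of $\tau^2\mathrm e^{1+\tau}=1$. We establish the following approximation thresholds.

| Input | Best subset | Best average of subsets |
|---|---|---|
| Submodular function, value oracle | $\alpha\approx1.582$ | $\alpha\approx1.582$ |
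| Explicit coverage function (if P ≠ NP) | $\alpha\approx1.582$ | $\rho\approx1.478$ |

The main contributions are as follows.

1. **The greedy choice of subsets has the optimal ratio.** The refined subset bound is within $\alpha$ of the best subset bound for all weights. Any smaller constant is NP-hard to achieve for coverage functions, and takes $2^{\Omega(n)}$ queries in the oracle model.

2. **A new tight constant for averaged bounds.** A sampling algorithm that uses only the value oracle achieves $\rho+\epsilon$ on coverage functions, and $\rho-\epsilon$ is NP-hard. The constant $\rho$ is also the exact worst-case ratio between the Nemhauser–Wolsey relaxation and the standard coverage LP.

3. **Hardness for whole search trees.** It is NP-hard to distinguish instances where one subset nearly closes the gap at the root from instances where $2^{\Omega(n)}$ leaves are needed to certify even the ratio $\alpha-\epsilon$.

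## 2 Notations

We assume $f(\emptyset)=0$, $f(\mathcal U)>0$ and $w_e\le W$ for all $e$. The optimum of the SKP is $\mathrm{OPT}$, and $\mathbf 1_S$ is the indicator vector of $S$. Let

$$P=\{x\in[0,1]^{\mathcal U}: w\cdot x\le W\},\qquad L_X(x)=f(X)+\sum_{e\in\mathcal U}x_ef(e|X).$$

Monotonicity and submodularity give

$$f(S)\le L_X(\mathbf 1_S)\qquad\text{for all }S,X\subseteq\mathcal U. \tag{1}$$

In a *coverage function*, each element covers some *items*, each item $u$ has a value $\nu(u)\ge0$, and $f(S)$ is the total value covered by $S$. All four benchmark objectives of [5] are coverage functions, with exponentially many items in the case of bipartite influence.

To *approximate* a quantity $Q$ within $\beta$ means to output a number in $[Q,\beta Q]$. We put $\alpha_k=1/(1-(1-1/k)^k)$, which increases to $\alpha$.

## 3 The General Scheme of Subset Bounds

**Single Subsets.** By (1), $ub(X)=\max_{x\in P}L_X(x)$ is at least $\mathrm{OPT}$ for every $X$, feasible or not. The *best subset bound* is

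$$ub_{best}=\min_{X\subseteq\mathcal U}ub(X).$$

The heuristic GreedyAdd of [5] starts with $X=\emptyset$. It repeatedly examines an unexamined element of largest *unit gain* $f(e|X)/w_e$, and adds it to $X$ if it fits. The refined subset bound $ub_{rs}$ is the least $ub(X)$ over the sets visited.

**Averaged Subsets.** A distribution $\mu$ on subsets gives the valid bound $ub(\mu)=\max_{x\in P}\mathbb E_{X\sim\mu}L_X(x)$, which is again a fractional knapsack. By the minimax theorem, the best such bound is

$$ub_{mix}=\min_\mu ub(\mu)=\max_{x\in P}\min_{X\subseteq\mathcal U}L_X(x).$$

This is the Nemhauser–Wolsey relaxation. We have

$$\mathrm{OPT}\le ub_{mix}\le ub_{best}\le ub_{rs}.$$

**Search Nodes.** A node $T=(S_T,C_T,W_T)$ consists of a selected set, a disjoint candidate set, and the remaining budget $W_T=W-w(S_T)$. Its *depth* is $n-|C_T|$. Let $P_T$ contain the vectors $x\in[0,1]^{\mathcal U}$ supported on $C_T$ with $w\cdot x\le W_T$. Define

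$$ub_{best}(T)=\min_{X\supseteq S_T}\max_{x\in P_T}L_X(x),\qquad ub_{mix}(T)=\max_{x\in P_T}\min_{X\supseteq S_T}L_X(x).$$

Both are $-\infty$ if $W_T<0$. We allow $X$ to contain excluded elements, which only strengthens our lower bounds.

## 4 Upper Bound Estimation

We state the algorithmic results at the root. They apply at any node to $f(\cdot|S_T)$, restricted to the candidates that fit.

**Refined Subset Bound.** The guarantee $\alpha$ relative to $\mathrm{OPT}$ in [5] needs small weights. Relative to the best subset, no such assumption is needed. The proof uses Wolsey's greedy recurrence [11], and the unit-weight case is known [6, 8].

**Theorem 1.** *For arbitrary weights, $ub_{rs}\le\alpha\, ub_{mix}\le\alpha\, ub_{best}$. For unit weights and integer $W=k$, the factor improves to $\alpha_k$.*

*Proof.* If all elements fit together, then $ub_{rs}=f(\mathcal U)=\mathrm{OPT}$. Otherwise, let $e_1,\dots,e_p$ be the elements accepted before the first rejection, and let $e_{p+1}$ be the rejected one. Put $X_i=\{e_1,\dots,e_i\}$ and $\theta=(W-w(X_p))/w_{e_{p+1}}\in[0,1)$.

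For $i\le p$, let $G_i=f(X_i)$ and $t_i=w_{e_i}/W$. Also let

$$G_{p+1}=(1-\theta)f(X_p)+\theta f(X_{p+1}),\qquad t_{p+1}=\theta w_{e_{p+1}}/W.$$

The $t_i$ sum to $1$. For $1\le i\le p+1$, the greedy rule gives

$$ub_{rs}\le ub(X_{i-1})\le G_{i-1}+W f(e_i|X_{i-1})/w_{e_i}.$$

Hence $G_i-G_{i-1}\ge t_i(ub_{rs}-G_{i-1})$, and by induction

$$G_{p+1}\ge\Big(1-\prod_i(1-t_i)\Big)ub_{rs}\ge ub_{rs}/\alpha.$$

The point $x=(1-\theta)\mathbf 1_{X_p}+\theta\mathbf 1_{X_{p+1}}$ lies in $P$. Since $L_X$ is affine, (1) gives $L_X(x)\ge G_{p+1}$ for every $X$. Thus $ub_{mix}\ge G_{p+1}$. For unit weights, the product equals $(1-1/k)^k$. ∎

**Sampled Subset Bound.** For coverage functions, averaging allows a better ratio. Algorithm 1 combines Poisson sampling, which Calinescu et al. [7] used to analyze the same relaxation, with Zinkevich's online gradient method [12]. The new ingredient is the sampling rate $\tau$.

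> **Algorithm 1: SampleMix**
>
> **Input:** An oracle for $f$, the weights, the budget, and $\epsilon\in(0,1)$.
>
> 1. Set $f_{\max}=\max_e f(\{e\})$, $K=\lceil n^2/\epsilon^2\rceil$, $\eta=1/(f_{\max}\sqrt K)$ and $x^1=0$.
> 2. For $t=1,\dots,K$:
>    - Form $X_t$ by taking each $e$ independently with probability $1-\exp(-\tau x^t_e)$.
>    - Set $g^t_e=f(e|X_t)$ for all $e$.
>    - Let $x^{t+1}$ be the Euclidean projection of $x^t+\eta g^t$ onto $P$.
> 3. Return $ub(\mu)$, where $\mu$ is uniform on the list $X_1,\dots,X_K$.

The algorithm makes $O(n^3/\epsilon^2)$ queries. Its output is a valid bound for every monotone submodular function and every outcome of the sampling.

For a coverage function, let $y_u(x)$ be the sum of $x_e$ over the elements covering $u$. The standard coverage LP [13] has value

$$ub_{cov}=\max_{x\in P}\mathrm{cov}(x),\qquad \mathrm{cov}(x)=\sum_u\nu(u)\min\{1,y_u(x)\}.$$

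**Theorem 2.** *For every coverage function and arbitrary weights,*

$$ub_{cov}\le ub_{mix}\le\rho\, ub_{cov}.$$

*The expected output of SampleMix is at most $(\rho+\epsilon)\,ub_{cov}$.*

*Proof.* An item $u$ contributes $\nu(u)$ to $L_X(x)$ if $X$ covers it, and $\nu(u)y_u(x)$ otherwise. Therefore $L_X(x)\ge\mathrm{cov}(x)$, which proves the first inequality.

Now sample $X$ from $x$ as in Algorithm 1. An item with $y_u(x)=y$ stays uncovered with probability $\mathrm e^{-\tau y}$, so its expected contribution is

$$\nu(u)\big(1-\mathrm e^{-\tau y}+y\mathrm e^{-\tau y}\big).$$

For $y\le1$, the bracket is at most $\tau y+y=\rho y$. For $y\ge1$, it equals $1+(y-1)\mathrm e^{-\tau y}$. This is maximized at $y=1+1/\tau$, with value $1+\mathrm e^{-1-\tau}/\tau=\rho$. Consequently,

$$\mathbb E\,L_X(x)\le\rho\,\mathrm{cov}(x), \tag{2}$$

which proves the second inequality.

For the algorithm, take any $x\in P$. Projection does not increase the distance to $x$, so

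$$2\eta\, g^t\cdot(x-x^t)\le\|x-x^t\|^2-\|x-x^{t+1}\|^2+\eta^2\|g^t\|^2.$$

Sum over $t$, using $\|x\|^2\le n$ and $\|g^t\|^2\le nf_{\max}^2$. This gives $\sum_t g^t\cdot(x-x^t)\le nf_{\max}\sqrt K$. Since $g^t$ is the gradient of $L_{X_t}$,

$$ub(\mu)\le\frac1K\sum_{t=1}^K L_{X_t}(x^t)+\epsilon f_{\max}.$$

Apply (2) conditionally on each $x^t$, and use $f_{\max}\le\mathrm{OPT}\le ub_{cov}$. ∎

When the items are listed explicitly, solving the coverage LP thus approximates $ub_{mix}$ deterministically. SampleMix serves solvers that see only the oracle.

## 5 The Hardness of Choosing Subsets

All instances in this section have unit weights and an integer budget $W=k$. The lower bounds therefore also hold when the fractional knapsack is replaced by an exact one.

**Theorem 3.** *For every $\epsilon>0$ there is $c>0$ with the following property. Given a coverage instance on which GreedyAdd attains the optimum $Z$, it is NP-hard to distinguish between:*

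*(a) $ub_{best}\le(1+\epsilon)Z$;*

*(b) $ub_{best}(T)\ge(\alpha-\epsilon)Z$ at every node of depth at most $cn$.*

**Theorem 4.** *For every $\epsilon>0$ there is $c>0$ with the following property. Given a coverage instance and a number $Z\ge\mathrm{OPT}$, it is NP-hard to distinguish between:*

*(a) $ub_{best}\le(1+\epsilon)Z$;*

*(b) $ub_{mix}(T)\ge(\rho-\epsilon)Z$ at every node of depth at most $cn$.*

At the root, these results match Theorems 1 and 2. Both proofs use the hardness of Label Cover. We recall it in the regular form obtained from the PCP theorem [14] and parallel repetition [15], applied to the 3SAT-5 instances of [2].

**Lemma 5 ([2, 14, 15]).** *For every $s>0$ there are an alphabet $\Sigma$ and positive integers $d_1,d_2$ for which the following problem is NP-hard. The input is a bipartite graph $(V_1,V_2,E)$ in which all vertices of $V_i$ have degree $d_i$, with a set $\Pi_j\subseteq\Sigma^2$ of allowed label pairs for each edge $j$. The task is to distinguish between:*

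- *YES: some labeling of the vertices satisfies every edge;*
- *NO: every labeling satisfies at most an $s$ fraction of the edges.*

By taking disjoint copies, we may assume that both sides exceed any given constant in size.

**Hiding a Good Subset.** A *base instance* is a coverage function $f_0$ on a set $M$ of at least $k$ *main elements*. Each main element has a private item, and all private items have the same value $b\ge1/4$. The remaining items form the *core* $A$, and we require $\nu(A)\le k$. Put

$$Z=\nu(A)+kb,$$

and write $L^0_Y$ for the affine functions associated with $f_0$.

A subset covering just the core would give the bound $Z$. Main elements cannot do this, because they also cover their private items. We add elements of small value that can cover the core cheaply only in the YES case. The encoding of labels as shared costs follows the reductions for Min-Rep and red-blue set cover [16, 17].

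Fix a rational $\gamma\in(0,1/2]$. Take a Label Cover instance with $s=\gamma^5/128$ and $|V_1|,|V_2|\ge8k$. Define $f$ as follows.

- Split each core item $u$ into copies $(u,j)$, $j\in E$, each of value $\nu(u)/|E|$. A main element that covered $u$ covers all its copies.
- For each $v\in V_i$ and $\sigma\in\Sigma$, create a *label item* $(v,\sigma)$ of value $\gamma k/(2|V_i|)$.
- For each edge $j=vv'$ and each $(\sigma,\sigma')\in\Pi_j$, add a *helper element*. It covers $(v,\sigma)$, $(v',\sigma')$, and $(u,j)$ for every $u\in A$.

**Lemma 6.** *In the resulting instance, $\mathrm{OPT}\le Z$ and GreedyAdd selects no helper. In the YES case, $ub_{best}\le Z+\gamma k$. In the NO case, every subset $X$ and every $x\ge0$ supported on $M$ satisfy*

$$L_X(x)\ge\min\{4k,\ (1-\gamma)L^0_{X\cap M}(x)\}. \tag{3}$$

*Proof.* Since $|E|\ge8k$, a helper has value at most $1/8+\gamma/8<b$. Every element therefore covers value at most $b$ outside the core, so $\mathrm{OPT}\le Z$. An unselected main element always has gain at least $b$, so GreedyAdd selects no helper.

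In the YES case, let $H$ consist of the helpers that agree with a satisfying labeling. They cover the core and one label item per vertex, so $f(H)=\nu(A)+\gamma k$. All gains with respect to $H$ are at most $b$. Hence $ub(H)\le Z+\gamma k$.

In the NO case, we may assume $f(X)<4k$. Let $\ell_v$ be the number of label items at $v$ covered by $X$. Both endpoints of a uniformly random edge $vv'$ are uniform on their sides, so

$$\mathbb E[\ell_v+\ell_{v'}]<8/\gamma.$$

By Markov's inequality, all but a $\gamma/2$ fraction of the edges have $\ell_v+\ell_{v'}\le16/\gamma^2$. These edges have $\ell_v\ell_{v'}\le64/\gamma^4$.

Suppose $X$ contains helpers of more than a $\gamma$ fraction of the edges. Independently give each vertex a uniformly random covered label, or any label if none is covered. An edge with a helper in $X$ is satisfied with probability at least $1/(\ell_v\ell_{v'})$. The expected satisfied fraction then exceeds $(\gamma/2)(\gamma^4/64)=s$, a contradiction.

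Thus the helpers in $X$ cover at most a $\gamma$ fraction of the copies of each core item, and they cover no private item. It follows that $f(e|X)\ge(1-\gamma)f_0(e|X\cap M)$ for all $e\in M$. Together with $f(X)\ge f_0(X\cap M)$, this gives (3). ∎

In both proofs below, $h\ge2$ is a constant integer, and

$$r=\left\lfloor\frac{\min\{|V_1|,|V_2|\}}{8h}\right\rfloor,\qquad k=hr.$$

Both base instances have $O(r)$ elements. The degrees and the alphabet are constant, so there are also $O(r)$ helpers. Hence $n=O(r)$, with a constant depending only on $h$ and $\gamma$.

**Single Subsets.**

*Proof of Theorem 3.* Put $q=1-1/h$, $b=q^h\in[1/4,1/\mathrm e)$ and $m=\lceil2h/\gamma\rceil\ge8$. For each *level* $i=0,\dots,h-1$, create $r$ groups of $m$ main elements. Each group has its own core item of value $q^i-b$, covered by all its members. Then $\nu(A)=k(1-2b)$ and

$$Z=k(1-b)=k/\alpha_h.$$

An element of an untouched group has gain greater than $b$, and an unselected element of a touched group has gain $b$. GreedyAdd therefore takes one element from each of the $k$ groups. Its value is $Z$, which is optimal by Lemma 6. In the YES case, $ub_{best}\le Z+\gamma k\le(1+2\gamma)Z$.

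Consider the NO case and a node $T$ of depth at most $\gamma k$. We claim that

$$ub_{best}(T)\ge(1-\gamma)^2k. \tag{4}$$

Fix $X\supseteq S_T$ and let $Y=X\cap M$. If $|Y|\ge4k$, the private items give $f(X)\ge k$, and $x=0$ suffices.

Otherwise, let $i$ be the first level at which more than $\gamma r$ groups are disjoint from $Y$. Put $i=h$ if there is no such level. The earlier levels give

$$f_0(Y)\ge(1-\gamma)r\sum_{j<i}q^j=(1-\gamma)k(1-q^i).$$

At least $2k$ main elements satisfy $f_0(e|Y)\ge q^i$. For $i<h$, the untouched groups of level $i$ supply more than $\gamma rm\ge2k$ of them. For $i=h$, every element of $M\setminus Y$ qualifies, and $|M\setminus Y|\ge4k$.

At least $k$ of these elements belong to $C_T$. Set $x_e=1-\gamma$ on $k$ of them, and $x_e=0$ elsewhere. Since $W_T\ge(1-\gamma)k$, we have $x\in P_T$. Moreover,

$$L^0_Y(x)\ge(1-\gamma)k(1-q^i)+(1-\gamma)kq^i=(1-\gamma)k.$$

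Inequality (3) now gives (4). Its right-hand side equals $(1-\gamma)^2\alpha_hZ$. Choose $h$ large and $\gamma$ small, and recall that $n=O(k)$. ∎

The same reduction works with $r=1$ and $h=k$. For every fixed budget $k\ge2$, the threshold for approximating $ub_{best}$ is therefore exactly $\alpha_k$. For example, when $k=2$ the SKP is solved by inspecting all pairs, yet approximating its best subset bound within $4/3-\epsilon$ is NP-hard.

**Averaged Subsets.** Here we need a base instance on which both cases in the proof of (2) are asymptotically tight. Private items will have $y_u\approx0$, and most of the core will have $y_u\approx1+1/\tau$.

*Proof of Theorem 4.* Let $h\ge4$, $N=h^2$, $y_0=1+1/\tau$, $\pi=y_0/h<1$ and $b=\rho$. A *gadget* has $N$ main elements. For every subset $J$ of them, it has a core item of value $h\pi^{|J|}(1-\pi)^{N-|J|}$, covered by exactly the main elements in $J$. Its core thus has total value $h$. The base instance consists of $r$ disjoint gadgets, so $\nu(A)=k$ and $Z=(1+b)k$.

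Give every element of one gadget the value $x_e=1/h$, which uses budget $h$. Suppose $Y$ contains $th$ of its elements, and write $\xi=(1-\pi)^{th}$. These elements cover value $h(1-\xi)+bth$. Each of the other $N-th$ elements has gain $y_0\xi+b$. The gadget's contribution to $L^0_Y(x)$, divided by $h$, is therefore

$$1-\xi+bt+(1-t/h)(y_0\xi+b). \tag{5}$$

For $t\ge3$, this is at least $3\rho>\rho(1+\rho)$. On $0\le t\le3$, it converges uniformly as $h\to\infty$ to

$$\phi(t)=1+\rho+\rho t+(y_0-1)\mathrm e^{-y_0t}.$$

The function $\phi$ is convex. Since $y_0\tau=\rho$ and $(y_0-1)\mathrm e^{-y_0\tau}=\tau$, we obtain

$$\phi'(\tau)=\rho-y_0\tau=0,\qquad \phi(\tau)=1+\rho+\rho\tau+\tau=\rho(1+\rho).$$

Thus, for a large enough constant $h$, expression (5) exceeds $(1-\gamma)\rho(1+b)$ for every $Y$. These are finitely many strict inequalities. We can therefore perturb $y_0$ and $b$ to rational numbers while preserving them, along with $\rho(1+b)<4$. A gadget has constant size, so the reduction takes polynomial time.

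In the YES case, Lemma 6 gives $ub_{best}\le(1+\gamma)Z$.

In the NO case, let $T$ have depth $d\le\gamma r$. At least $r-d$ gadgets lie entirely in $C_T$. Set $x_e=1/h$ on exactly $r-d$ such gadgets, and $x_e=0$ elsewhere. The weight of $x$ is $(r-d)h\le k-d\le W_T$, so $x\in P_T$. Summing (5) over these gadgets and applying (3) gives

$$L_X(x)\ge(1-\gamma)^3\rho Z\qquad\text{for every }X.$$

The vector $x$ does not depend on $X$. Hence $ub_{mix}(T)\ge(1-\gamma)^3\rho Z$. Choose $\gamma$ small, and recall that $n=O(r)$. ∎

This base instance, without helpers, has $ub_{cov}\le Z$ and $ub_{mix}\ge(1-\gamma)\rho Z$. So the constant in Theorem 2 is tight without any complexity assumption.

**General Submodular Functions.** Outside the coverage class, averaging does not improve the threshold.

**Theorem 7.** *For every $\epsilon>0$, any randomized value-oracle algorithm that approximates $ub_{best}$ or $ub_{mix}$ within $\alpha-\epsilon$, with probability at least $2/3$, needs $2^{\Omega(n)}$ queries.*

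The proof hides a random set inside a symmetric function, as in [18, 19]. It uses the following fact.

**Lemma 8 ([20]).** *If $g_1$ and $g_2$ are submodular and $g_1-g_2$ is monotone, then $\min\{g_1,g_2\}$ is submodular.*

*Proof of Theorem 7.* Fix $\gamma\in(0,1/2]$ and put $\lambda=2^{-6/\gamma}\le\gamma$. Let $k=\lfloor\lambda n/4\rfloor$, with $n$ large enough that $k\ge1/\gamma$. Set

$$q=1-1/k,\qquad b=q^k,\qquad a=k(1-2b),\qquad \psi(t)=\sum_{j=0}^{t-1}\max\{q^j,b\}.$$

Then $b\ge1/4$ and $bt\le\psi(t)\le a+bt$. For a set $R$ of size $4k$, define

$$f_0(S)=\min\{k,\psi(|S|)\},\qquad f_R(S)=\min\{k,\ \psi(|S|),\ a+\gamma k+b|S\setminus R|\}.$$

The increments of $\psi$ are nonincreasing and at least $b$. Lemma 8 therefore applies to the last two terms of $f_R$, and again to the truncation at $k$. Both functions are monotone and submodular, and both vanish at $\emptyset$.

For $f_R$, we have $f_R(R)=a+\gamma k$, and all gains with respect to $R$ are at most $b$. Hence

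$$ub_{mix}\le ub_{best}\le k(1-b+\gamma).$$

For $f_0$, take $x_e=k/n$ for all $e$, and let $|X|=t$. If $\psi(t+1)>k$, then $f_0(X)\ge k-1\ge(1-\gamma)k$. Otherwise $t<4k\le\gamma n$, and

$$L_X(x)\ge\psi(t)+(1-\gamma)k\max\{q^t,b\}\ge(1-\gamma)k.$$

Thus $ub_{best}\ge ub_{mix}\ge(1-\gamma)k$. The ratio between the two cases tends to $\alpha$ as $k\to\infty$ and $\gamma\to0$. It remains to show that they are hard to distinguish.

Choose $R$ uniformly, and fix a query $S$. If $f_R(S)\ne f_0(S)$, then the third term of $f_R(S)$ is below both $a+b|S|$ and $k$. This forces $|S\cap R|>\gamma k$ and $|S\setminus R|<4k$.

Fix $S'\subseteq S$ of size $\min\{|S|,5k\}$. The two conditions imply $|S'\cap R|>\gamma k$. Any given $j$ elements all lie in $R$ with probability at most $\lambda^j$, so

$$\Pr[f_R(S)\ne f_0(S)]\le2^{5k}\lambda^{\gamma k}=2^{-k}.$$

Fix the algorithm's random bits and follow its queries on $f_0$. If there are at most $2^k/4$ of them, then with probability at least $3/4$ over $R$ it receives the same answers on $f_R$. It therefore cannot distinguish the two cases with success probability $2/3$ in each. ∎

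## 6 The Effect of Branching

A *subset proof* of $\mathrm{OPT}\le B$ is a binary search tree with root $(\emptyset,\mathcal U,W)$. Each internal node splits by selecting or excluding one candidate, and every leaf satisfies $ub_{best}(T)\le B$. A *mixed proof* requires only $ub_{mix}(T)\le B$ at its leaves.

This model covers the solver of [5] with the refined subset bound. Its basic and dual branching steps are sequences of binary splits. Each of its reductions is either a split with one immediately pruned child, or the removal of a zero-gain element, which changes no bound. A run that visits $t$ nodes thus gives a subset proof with at most $nt+1$ leaves.

**Theorem 9.** *For coverage functions, each of the following distinctions is NP-hard.*

1. *For fixed $\epsilon>0$ and given $Z=\mathrm{OPT}$: the bound $(1+\epsilon)Z$ has a subset proof with one leaf, or every subset proof of the bound $(\alpha-\epsilon)Z$ has $2^{\Omega(n)}$ leaves.*
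2. *Given an optimal solution: its optimality has a subset proof with two leaves, or every mixed proof of its optimality has $2^{\Omega(n)}$ leaves.*

*Proof.* For the first statement, apply Theorem 3 with $\epsilon/2$. In case (b), no node of depth at most $cn$ can be a leaf, so there are at least $2^{cn}$ leaves.

For the second, take an instance from Theorem 4 with $\epsilon=0.1$. Add an element $z$ of weight $W$ that covers only a new item of value $1.2Z$. Then $\{z\}$ is optimal.

In case (a), split on $z$. The selecting child has bound $1.2Z$, and the excluding child has bound at most $1.1Z$.

In case (b), take any mixed proof of optimality. Replace each split on $z$ by its excluding subtree, and delete $z$ from all candidate sets and all subsets $X$. No bound increases, so we obtain a mixed proof of the bound $1.2Z$ for the original instance. Since $1.2<\rho-0.1$, it has at least $2^{cn}$ leaves. ∎

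Unless P = NP, no rule for choosing subsets and branching elements therefore finds a proof in time polynomial in the input size and the size of the smallest proof. Gläser and Pfetsch [21] proved related hardness results for LP-based trees of general binary programs. The first statement above holds for a single cardinality constraint, and permits a loss of almost $\alpha$ in the certified value.

## 7 Conclusion and Discussion

Restricting the subset bound to greedy sets loses at most a factor $\mathrm e/(\mathrm e-1)$, and no efficient choice of a single subset has a better worst-case ratio unless P = NP. For coverage functions, averaging sampled subsets improves the ratio to $\rho\approx1.478$, which is optimal in turn.

The lower bounds concern certificates built from inequality (1). They do not restrict solvers that use the items of an explicit coverage function, and we have not extended them to the strengthened bounds of [9, 10]. We have not evaluated SampleMix experimentally.

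The good subsets in our reductions consist of low-gain elements and exceed the budget. It remains open whether the best *feasible* subset is easier to approximate. It would also be useful to know how many subsets must be averaged to approach $\rho$, since this governs the cost of using such bounds at every node.
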